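\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}{\operatorname{col}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{From Approximation to Identity: Label Noise Makes the Neurons of\\ Weight Decay ReLU Networks Exact Wedge Products}
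\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pilanci showed that, under an $\ell_1$ penalty, the optimal neurons of a two-layer ReLU network can be taken to be Hodge duals of wedge products of training samples. Under standard weight decay, this formula was only known to approximate the optimal objective value. For the minimizers themselves it fails on an open set of labels, whatever the inputs are. We prove that Gaussian label noise makes the formula exact. In every fixed dimension and at any constant signal-to-noise ratio, all but a vanishing fraction of the neurons of a globally optimal network of minimum width are exact wedge products. This holds from the statistically optimal amount of weight decay down to the vicinity of interpolation. For Gaussian inputs in arbitrary dimension, weak signals and a polynomial number of samples, every neuron of every global minimizer is a wedge product with high probability. The weight decay problem and the wedge product Lasso then have the same solutions. The proofs use volume-expanding maps of the space of labels, built from convex duality.
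\end{abstract}

\section{Introduction}

Can the weights of a trained neural network be written in closed form in terms of its training data? Pilanci \cite{pilanci} proposed an answer in the language of geometric algebra. A ReLU neuron in $\R^d$ should be a multiple of
\begin{align}\label{eq:wedge}
\star(x_{i_1}\wedge\cdots\wedge x_{i_{d-1}}),
\end{align}
the generalized cross product of $d-1$ training samples. Its direction would then be specified by a list of indices, and training would amount to selecting these lists. The formula was established for a polyhedral penalty, where it describes the vertices of a linear program. The penalty used in practice is weight decay, whose unit ball is round, and convexity gives its minimizers no reason to sit at vertices. In this paper we show that they sit there nonetheless when the labels are noisy.

\subsection{Prior work}

The closest work is \cite{pilanci}. For two-layer networks with $\ell_1$ regularization, it proves that training is equivalent to a Lasso problem over wedge products of samples and coordinate vectors. For weight decay, it proves that the wedge product Lasso attains the optimal value up to a factor $1/(1-\epsilon)$. Here $\epsilon$ bounds the diameters of the chambers of the data arrangement, and $\epsilon=O((d/n)^{1/4})$ for Gaussian inputs. Any sufficiently fine grid of directions has a guarantee of this kind, so the bound does not say whether a single optimal neuron has the form \eqref{eq:wedge}. Later work samples wedge products at random \cite{wang24} and extends the dictionaries to deep narrow networks \cite{zeger24a,zeger24b}. The exact wedge formulas in these papers require an $\ell_1$ penalty or one-dimensional inputs, where the two penalties agree and the solutions are linear splines \cite{savarese}.

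The weight decay problem has an exact convex reformulation \cite{pe20}, which describes its optimal set implicitly \cite{wlp22,mp23}. Dual certificates show that minimizers have finitely many neurons \cite{dedios,delgrande}, and that these are stable under sufficiently small noise when a nondegeneracy condition holds \cite{delgrande}. For the unregularized hinge loss, nontrivial local minima lie at points of nondifferentiability \cite{laurent}. These results do not determine how many samples lie on the hyperplane of a neuron. For smooth dictionaries one expects the opposite of what we prove: optimal atoms lie off the grid, and the Lasso on a fine grid imitates each of them by adjacent grid points \cite{duval}.

Our proofs borrow several ideas. Lemma \ref{lem:normal} rests on Weyl's tube formula \cite{weyl}. Lemma \ref{lem:response} uses a one-sided form of the sensitivity formula of Poon and Peyr\'e \cite{poon}. We use the harmonic analysis of the ReLU from \cite{bach}. The principle that random perturbations exclude near ties goes back to the isolation lemma \cite{mvv}. Our intuition also comes from Sinai's theorem that integrated Brownian motion, plus a parabola, touches its convex minorant only on a null set \cite{sinai}.

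\subsection{Summary of results}

We study the global minimizers of the squared loss with weight decay, over two-layer ReLU networks with bias-free neurons and unrestricted width.

\medskip\noindent\textbf{The inputs alone do not force the formula.} For every data matrix there is an open set of labels for which no optimal neuron is orthogonal to even one sample (Proposition \ref{prop:fail}). Thus no dispersion condition can turn the approximation of \cite{pilanci} into an identity for all labels.

\medskip\noindent\textbf{With noise, almost all neurons are wedge products.} Fix the dimension and the noise level, and let the regression function be any network of bounded norm. We show that an optimal network of minimum width has polynomially many neurons, and that all but a polynomially small fraction of them satisfy \eqref{eq:wedge} exactly (Theorem \ref{thm:fixed}). The same holds for every optimal network when neurons are counted at the resolution of the data.

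\medskip\noindent\textbf{The wedge product Lasso can be exact in high dimension.} For Gaussian inputs we bound the probability of even one exception, with polynomial dependence on $d$ (Theorem \ref{thm:high}). For weak but learnable signals, the entire optimal set of the weight decay problem is then the solution set of the wedge product Lasso (Corollary \ref{cor:lasso}). In this regime, this gives the description of the optimal set by geometric algebra that was asked for in \cite{pilanci}.

\subsection{Notation}

The data matrix $X\in\R^{n\times d}$ has nonzero rows $x_1,\dots,x_n$, and $d\ge2$. We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $\Sp$ for the unit sphere of $\R^d$ with its uniform probability measure, and $\hat x_i=x_i/\|x_i\|$. For $w\in\R^d$, let $\phi(w)=(Xw)_+$ and $D_w=\operatorname{diag}(1[Xw>0])$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\col$ denotes the column space. Unit vectors $w_1,\dots,w_k$ are \emph{$\rho$-separated} if $\|w_i\pm w_j\|\ge\rho$ for both signs and all $i\ne j$.

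\section{Setting and Methodology}

\subsection{Preliminaries}

We consider the training problem
\begin{align}\label{eq:train}
\min_{k,\,W^{(1)},\,W^{(2)}}\ \frac12\Big\|\sum_{j=1}^k (XW^{(1)}_j)_+W^{(2)}_j-y\Big\|^2+\frac\lambda2\sum_{j=1}^k\Big(\|W^{(1)}_j\|^2+|W^{(2)}_j|^2\Big),
\end{align}
with $\lambda>0$. Any fixed width $k\ge n$ attains the minimum. At a minimizer $\|W_j^{(1)}\|=|W_j^{(2)}|$. The output is therefore $\sum_j a_js_j\phi(w_j)$ and the penalty is $\lambda\sum_ja_j$, with directions $w_j\in\Sp$, signs $s_j=\pm1$ and \emph{masses} $a_j>0$. We discard zero neurons and merge neurons with equal directions. Let $R(f)$ be the least total mass of a network with output $f\in\R^n$. It is the gauge of the convex hull of $\{\pm\phi(w):w\in\Sp\}$.

Except in Proposition \ref{prop:fail}, the labels are
\begin{align}\label{eq:model}
y=f^*+\sigma\xi,\qquad \xi\sim N(0,I_n),
\end{align}
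where $\sigma>0$, the noise $\xi$ is independent of $X$, and $f^*\in\R^n$ may depend on $X$.

\subsection{Geometric algebra}

The vector \eqref{eq:wedge} is determined, up to the sign convention for $\star$, by
$x^T\!\star(x_{i_1}\wedge\cdots\wedge x_{i_{d-1}})=\det[x,x_{i_1},\dots,x_{i_{d-1}}]$ for all $x$.

\begin{definition}
A direction $w\in\Sp$ is a \emph{wedge direction} if it is a multiple of \eqref{eq:wedge} for some $d-1$ linearly independent samples. Otherwise it is \emph{free}. We use the same words for neurons.
\end{definition}

If $w$ is free, there is a unit vector $e$ orthogonal to $w$ and to every sample with $x_i^Tw=0$. We call $e$ a \emph{free tangent}. For small $t$ of either sign,
\begin{align}\label{eq:slide}
\phi(w+te)=\phi(w)+tD_wXe.
\end{align}
Let $K$ be the matrix with one column $\phi(w)$ for each wedge direction $w$. The \emph{wedge product Lasso} of \cite{pilanci} is
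\begin{align}\label{eq:lasso}
\min_z\ \tfrac12\|Kz-y\|^2+\lambda\|z\|_1 .
\end{align}
It is problem \eqref{eq:train} restricted to wedge neurons.

\subsection{Convex duality}\label{sec:duality}

We recall some standard facts; see \cite{bach,pe20}. All optimal networks have the same output $\hat f=\hat f(y)$, which is the maximizer in
\[
H(y)=\max_f\ \ip yf-\tfrac12\|f\|^2-\lambda R(f).
\]
The residual $v=v(y)=y-\hat f$ is the projection of $y$ onto
\[
\cC=\{v\in\R^n:|\ip v{\phi(w)}|\le\lambda\ \ \forall w\in\Sp\}.
\]
The function $H$ is convex, $\nabla H=\hat f$, and
\begin{align}\label{eq:firm}
\|\hat f(y)-\hat f(y')\|^2\le\ip{y-y'}{\hat f(y)-\hat f(y')}.
\end{align}

A pair $(w,s)\in\Sp\times\{\pm1\}$ is \emph{active} at $v\in\cC$ if $s\ip v{\phi(w)}=\lambda$. For each $s$ and each sign pattern of $Xw$ there is at most one active direction, since the normalized midpoint of two would violate the constraint. The normal cone $\cN(v)$ of $\cC$ at $v$ is generated by the finitely many active vectors $s\phi(w)$. The labels with residual $v$ form the set $v+\cN(v)$. The optimal networks are exactly the representations of $\hat f$ as a positive combination of active vectors. In particular, adding mass to active neurons produces an optimal network for new labels with the same residual.

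\section{Theoretical Results}

All proofs are in the Appendix.

\subsection{Arbitrary labels}

\begin{proposition}\label{prop:fail}
For every $X$ and $\lambda>0$, there is a nonempty open set of labels for which $\hat f\neq0$ and no neuron of any optimal network is orthogonal to any training sample.
\end{proposition}

For these labels the optimal value of \eqref{eq:lasso} is strictly larger than that of \eqref{eq:train}. When $X$ has rank $d$, a free neuron can be split into wedge neurons without changing the output, but under weight decay this strictly increases the penalty.

\subsection{Fixed dimension}

\begin{definition}
Let $\kappa\ge1$ and $h=\kappa(\log n/n)^{1/(d-1)}$. The data are \emph{$\kappa$-regular} if $\|x_i\|\le\kappa\log n$ for all $i$, and every cap $\{x\in\Sp:\|x-c\|\le h\}$ with $c\in\Sp$ contains at most $\log^2n$ of the $\hat x_i$, including at least one with $\|x_i\|\ge1/\kappa$.
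\end{definition}

By Chernoff bounds on a net of caps, independent samples from $N(0,I_d)$ are $\kappa$-regular with probability tending to one, for some $\kappa=\kappa(d)$. The same holds, with a suitable $\kappa$, for any density on $\Sp$ that is bounded above and below.

Suppose that $R(f^*)\le R^*$. We reparametrize the weight decay by a number $m$, which will measure the width, and define an error parameter $\varepsilon$:
\begin{align}\label{eq:meps}
m=\Big(\frac{\sigma\sqrt n}{\lambda}\Big)^{2(d-1)/3},\qquad
\varepsilon=\Big(\frac mn\Big)^{\frac1{2d}}+\frac{1+(R^*/\sigma)^{1-\frac1d}\,n^{\frac12-\frac1d}}{m}.
\end{align}

\begin{theorem}[Almost all optimal neurons are wedge products]\label{thm:fixed}
For every $d\ge2$ and $\kappa\ge1$ there are constants $C$ and $C'$ with the following property. Let $X$ be $\kappa$-regular, $n\ge C$, $\varepsilon\le(\log n)^{-C}$ and $\rho=C'h$. With probability at least $1-n^{-2}$ over the noise in \eqref{eq:model}:
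\begin{enumerate}
\item[(a)] Every optimal network contains at least $m(\log n)^{-C}$ neurons that are $\rho$-separated.
\item[(b)] Among the free neurons of all optimal networks together, every $\rho$-separated set has size at most $\varepsilon m(\log n)^C$.
\item[(c)] Some optimal network of minimum width has at most $\varepsilon m(\log n)^C$ free neurons in total.
\end{enumerate}
In particular, in the network of (c), a fraction at least $1-\varepsilon(\log n)^{2C}$ of the neurons are exactly multiples of $\star(x_{i_1}\wedge\cdots\wedge x_{i_{d-1}})$.
\end{theorem}

\begin{remark}
Let $R^*/\sigma$ be any constant. Then $\varepsilon$ is a negative power of $n$ whenever $n^{1/2-1/d+c}\le m\le n^{1-c}$ for some $c>0$. By \eqref{eq:basic} below, $\|\hat f-f^*\|^2$ is at most $\sigma^2m+\lambda R^*$ up to logarithmic factors. The two terms balance at $m\asymp n^{(d-1)/(2d+1)}$. This gives mean squared error $n^{-(d+2)/(2d+1)}$, the minimax exponent for this function class on a domain of dimension $d-1$ \cite{parhi}. This choice of $\lambda$ is covered, and it gives $\varepsilon\asymp n^{-(d+2)/(2d(2d+1))}$. The fraction of free neurons still tends to zero when $m$ is within a power of $\log n$ of $n$.
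\end{remark}

\subsection{Arbitrary dimensions}

The next result excludes all exceptions, and its constant does not depend on $d$.

\begin{theorem}[All optimal neurons are wedge products]\label{thm:high}
There is an absolute constant $C$ with the following property. Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors, let $y$ follow \eqref{eq:model} with an arbitrary $f^*$, and let $\Lambda\ge\max\{d,\log n,\lambda/(\sigma\sqrt n)\}$. Then
\[
\PP\Big(R(\hat f)\le\frac{\Lambda\sigma}{\sqrt n}\ \text{ and some optimal network has a free neuron}\Big)\le\Lambda^Cn^{-1/10}.
\]
\end{theorem}

The quantity $R(\hat f)$ can be read off the trained network. For the usual choice of $\lambda$ it can also be bounded in advance.

\begin{corollary}[The wedge product Lasso is exact]\label{cor:lasso}
There is an absolute constant $C$ with the following property. In the setting of Theorem \ref{thm:high}, suppose that $\lambda\ge C\sigma\sqrt{n(d+\log n)}$ and $R(f^*)\le\Lambda\sigma/(3\sqrt n)$. With probability at least $1-\Lambda^Cn^{-1/10}$, problems \eqref{eq:train} and \eqref{eq:lasso} have the same optimal value, and the optimal networks of \eqref{eq:train} are exactly those given by the solutions of \eqref{eq:lasso}.
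\end{corollary}

\begin{remark}
If $\Lambda$ is polynomial in $d$, polynomially many samples suffice. The signal is then weak in each sample, but it can be learned accurately. For example, let $f^*$ come from one neuron of mass $\Lambda\sigma/(3\sqrt n)$, and take the smallest permitted $\lambda$. Then \eqref{eq:basic} gives $\|\hat f-f^*\|^2/\|f^*\|^2=O(\sqrt{d+\log n}/\Lambda)$ with high probability.
\end{remark}

\subsection{Interpretation of the optimal weights}

We describe the mechanism informally. An optimal direction maximizes $\pm\ip v{\phi(w)}-\lambda\|w\|$. Along a great circle, the first term has kinks about $1/n$ apart, and noise gives each kink a size of order $\sigma$. Between two kinks, the penalty changes the slope by only about $\lambda/n$. When $\lambda/n\ll\sigma$, a maximum should be caught at a kink in every direction, which makes it a wedge direction.

The difficulty is that $v$ is not independent noise. It is the projection of the labels onto $\cC$, and a free neuron can keep its own slope at zero by sliding as in \eqref{eq:slide}. Our proofs make use of this motion. Sliding adds the vector $D_wXe$ to the output, and this vector samples a \emph{discontinuous} function. A high-pass filter therefore responds much more strongly to sliding than to the network itself. We add the filtered output to the labels. This map is injective, moves the labels only slightly, and expands volume wherever free neurons exist. Labels with free neurons must then have small Gaussian measure.

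\section{Discussion}

We have shown that the wedge product formula describes actual minimizers of the standard weight decay objective, and that noise in the labels is enough to produce this structure.

\medskip\noindent\textbf{Polishing:} The polishing step of \cite{pilanci} replaces a neuron by the cross product of the $d-1$ samples most nearly orthogonal to it. For data in general position, this leaves the hyperplane of a wedge neuron unchanged. Under Corollary \ref{cor:lasso}, polishing therefore preserves the hyperplanes of every global minimizer. For the labels of Proposition \ref{prop:fail}, it can never return a global minimizer.

\medskip\noindent\textbf{Uniqueness:} We make no uniqueness or nondegeneracy assumption. This is why Theorem \ref{thm:fixed} counts separated neurons in (a) and (b), and selects a minimizer in (c).

\medskip\noindent\textbf{Limitations:} Our results concern two-layer bias-free networks, the squared loss and Gaussian noise. The constants in Theorem \ref{thm:fixed} depend on $d$, and Theorem \ref{thm:high} is informative only when the trained network has small norm. We do not know whether the exceptional neurons in Theorem \ref{thm:fixed} disappear entirely at the statistically optimal $\lambda$. The interpolation limit $\lambda\to0$ and deeper networks are also not covered.

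\begin{thebibliography}{99}\small
\bibitem{pilanci} M. Pilanci. From complexity to clarity: Analytical expressions of deep neural network weights via Clifford's geometric algebra and convexity. arXiv:2309.16512, 2023.
\bibitem{wang24} Y. Wang, S. Kim, P. Chu, I. Subramaniam and M. Pilanci. Randomized geometric algebra methods for convex neural networks. arXiv:2406.02806, 2024.
\bibitem{zeger24a} E. Zeger, Y. Wang, A. Mishkin, T. Ergen, E. Cand\`es and M. Pilanci. A library of mirrors: Deep neural nets in low dimensions are convex Lasso models with reflection features. arXiv:2403.01046, 2024.
\bibitem{zeger24b} E. Zeger and M. Pilanci. Black boxes and looking glasses: Multilevel symmetries, reflection planes, and convex optimization in deep networks. arXiv:2410.04279, 2024.
\bibitem{savarese} P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? \emph{COLT}, 2019.
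\bibitem{pe20} M. Pilanci and T. Ergen. Neural networks are convex regularizers. \emph{ICML}, 2020.
\bibitem{wlp22} Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. \emph{ICLR}, 2022.
\bibitem{mp23} A. Mishkin and M. Pilanci. Optimal sets and solution paths of ReLU networks. \emph{ICML}, 2023.
\bibitem{dedios} J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
\bibitem{delgrande} L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
\bibitem{laurent} T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. \emph{ICML}, 2018.
\bibitem{duval} V. Duval and G. Peyr\'e. Sparse regularization on thin grids I: the Lasso. \emph{Inverse Problems}, 33, 2017.
\bibitem{weyl} H. Weyl. On the volume of tubes. \emph{Amer. J. Math.}, 61, 1939.
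\bibitem{poon} C. Poon and G. Peyr\'e. Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577, 2019.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{mvv} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{sinai} Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. \emph{Comm. Math. Phys.}, 148, 1992.
\bibitem{parhi} R. Parhi and R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{mnw} H. Mhaskar, F. Narcowich and J. Ward. Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Math. Comp.}, 70, 2001.
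\bibitem{daixu} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Appendix -- Mathematical Proofs}

\subsection{Proof of Proposition \ref{prop:fail}}

Let $O$ be the open set of labels $y\notin\cC$ for which all entries of $v(y)$ are positive. It is nonempty: take the positive multiple $v$ of the all-ones vector that lies on the boundary of $\cC$, take an active direction $w$, and put $y=v+\phi(w)$.

For $y\in O$ we have $\hat f\ne0$, and all active signs are $+1$. The function $g(w)=\sum_iv_i(x_i^Tw)_+$ is convex and at most $\lambda\|w\|$, with equality at each active direction. A convex function that touches a differentiable function from below is differentiable at the point of contact. Since all $v_i>0$, the function $g$ is not differentiable where some $x_i^Tw=0$. \qed

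\subsection{Volume-expanding maps}

From now on we divide $y$ and $\lambda$ by $\sigma$, so that $\sigma=1$. A measurable map $\Psi:S\to\R^n$ is \emph{$M$-expanding} on $S\subseteq\R^n$ if
\[
\int_SG(\Psi(y))\,dy\le M^{-1}\int_{\R^n}G(y)\,dy\qquad\text{for all measurable }G\ge0.
\]
Expansion factors multiply under composition. For fixed $X$, the sets of labels below are semialgebraic. Whenever we select active pairs, we do so by a semialgebraic function of $v$; see \cite{bcr} for background.

\begin{lemma}[Change of measure]\label{lem:measure}
Let $\Psi$ be $M$-expanding on $S$, and let $Z\subset\R^n$ be finite. Suppose that for each $y=f^*+\xi\in S$ there is $z_0\in Z$ such that $z=\Psi(y)-y-z_0$ satisfies $\ip\xi z+\frac12\|z\|^2\le b$. Then $\PP(y\in S)\le|Z|e^b/M$.
\end{lemma}
\begin{proof}
For the standard Gaussian density $\gamma$ we have
\[
\gamma(\xi)\le e^b\gamma(\xi+z)\le e^b\sum_{z_0\in Z}\gamma(\Psi(y)-f^*-z_0).
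\]
Integrate over $S$.
\end{proof}

Order the active pairs at $v$ lexicographically. The mass vectors that represent $f\in\cN(v)$ form a compact polytope, since their entries sum to $\ip vf/\lambda$. Its lexicographically smallest point defines the \emph{canonical network} for $y=v+f$.

\begin{lemma}[Adding mass]\label{lem:normal}\leavevmode
\begin{enumerate}
\item[(i)] If $p(v)\in\cN(v)$ is a semialgebraic function of $v$, then $y\mapsto y+p(v(y))$ is $1$-expanding.
\item[(ii)] For almost every $y$, the canonical network has minimum width among the optimal networks.
\item[(iii)] Let $f_{\rm free}(y)$ be the output of the free neurons of the canonical network. The map $y\mapsto y+f_{\rm free}(y)$ is $2^k$-expanding on the set where there are at least $k$ such neurons.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition the semialgebraic set $\cC$ into finitely many smooth manifolds $\cM$. For $v\in\cM$ and $f\in\cN(v)$, the linear function $\ip f\cdot$ attains its maximum over $\cM$ at $v$. Hence $f$ is normal to $\cM$, and $A_{v,f}=-\ip f{\mathrm{II}_v}$ is positive semidefinite on the tangent space, where $\mathrm{II}$ is the second fundamental form. The map $(v,f)\mapsto v+f$ is a bijection from $\{(v,f):v\in\cC,\ f\in\cN(v)\}$ to $\R^n$. The area formula on the normal bundles gives
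\[
\int G(y)\,dy=\sum_{\cM}\int_{\cM}\int_{\cN(v)}G(v+f)\det(I+A_{v,f})\,df\,dv,
\]
where $df$ is Lebesgue measure on the normal space of $\cM$ at $v$. Since $A_{v,f}$ is linear in $f$, adding an element of $\cN(v)$ to $f$ does not decrease the determinant. This proves (i).

Let $a$ be a canonical mass vector. The active vectors in its support are linearly independent. Otherwise a dependence $b$ would make both $a\pm tb$ feasible for small $t>0$, and one of these is lexicographically smaller than $a$. So the canonical width is at most $\operatorname{codim}\cM$. The vectors $f$ spanned by fewer than $\operatorname{codim}\cM$ active vectors form a $df$-null set. This proves (ii).

Every mass vector $a'$ with the same support as $a$ is canonical for its own output. Indeed, suppose that $a'+b\ge0$ has the same output and $b$ is lexicographically negative. Then $b\ge0$ off the support, so $a+tb\ge0$ for small $t>0$, a contradiction. Thus canonical supports partition $\cN(v)$ into relatively open simplicial cones. The map in (iii) doubles the free masses. It sends each full-dimensional cone with at least $k$ free generators linearly onto itself, with determinant at least $2^k$, and it does not decrease $\det(I+A_{v,f})$. The lower-dimensional cones are null. This proves (iii).
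\end{proof}

\begin{lemma}[Free neurons expand volume]\label{lem:response}
Let $\Gamma:\R^n\to\R$ be smooth and convex, and put $\Phi(y)=y+\nabla\Gamma(\hat f(y))$. Then $\Phi$ is injective and locally Lipschitz. For almost every $y$ the following holds. Suppose that some optimal network has free neurons $w_1,\dots,w_k$ with masses at least $\tau$ and free tangents $e_1,\dots,e_k$. Put
\[
U=[D_{w_1}Xe_1,\dots,D_{w_k}Xe_k],\qquad G=U^TU+(\lambda/\tau)I_k .
\]
Then
\[
\det D\Phi(y)\ge\det\big(I_k+G^{-1}U^T\nabla^2\Gamma(\hat f)U\big).
\]
\end{lemma}
By the area formula, $\Phi$ is therefore $M$-expanding on any measurable set where the right side can be made at least $M$.
\begin{proof}
The map $\hat f$ is $1$-Lipschitz by \eqref{eq:firm}. Suppose that $\Phi(y)=\Phi(y')$, and take the inner product of this equation with $\hat f(y)-\hat f(y')$. Monotonicity of $\nabla\Gamma$ and \eqref{eq:firm} give $\hat f(y)=\hat f(y')$, and hence $y=y'$.

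For almost every $y$ the Hessian $J=\nabla^2H(y)=D\hat f(y)$ exists. For small $c\in\R^k$, replace each weight vector $a_jw_j$ by $a_jw_j+s_jc_je_j$. By \eqref{eq:slide} the output becomes $\hat f+Uc$. Since $\sqrt{a_j^2+c_j^2}\le a_j+c_j^2/(2\tau)$, the total mass grows by at most $\|c\|^2/(2\tau)$. Consequently
\[
H(y+z)\ge H(y)+\ip z{\hat f}+\ip{v+z}{Uc}-\tfrac12c^TGc .
\]
Taking $z=0$ shows that $U^Tv=0$. Taking $c=G^{-1}U^Tz$ for small $z$ then gives $J\succeq UG^{-1}U^T$. With $A=\nabla^2\Gamma(\hat f)\succeq0$, we conclude that
\[
\det(I+AJ)=\det(I+A^{1/2}JA^{1/2})\ge\det(I+A^{1/2}UG^{-1}U^TA^{1/2})=\det(I_k+G^{-1}U^TAU).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

Put $\nu=d-1$ and $q=\varepsilon m\ge1$, so that $\lambda=\sqrt n\,m^{-3/(2\nu)}$. In this subsection $n$ is large, and constants depend only on $d$ and $\kappa$. We write $a\lesssim b$ for $a\le(\log n)^{O(1)}b$. In particular $n\lesssim h^{-\nu}\le n$. The constant $C$ of the theorem is chosen last. We may thus assume that $m$, $n/m$ and $m/q$ exceed any fixed power of $\log n$ that arises in the proof.

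We use one elementary fact twice:
\begin{quote}
$(*)$ If a linear map $E$ on $\R^k$ has columns of squared norm at most $b$, then $\|Ec\|^2\le4b\|c\|^2$ on a subspace of codimension at most $k/4$.
\end{quote}
Indeed, at most $k/4$ of its squared singular values exceed $4b$.

\subsubsection{Local linearization}

Let $h\le\delta\le1$. A slab $\{x\in\Sp:|w^Tx|\le\delta\}$ is covered by $O(\delta h^{-\nu})$ caps of radius $h$, so it contains $\lesssim n\delta$ of the $\hat x_i$. For unit vectors $w,c,e$ with $\|w-c\|\le\delta$, the matrices $D_w$ and $D_c$ differ only at samples in this slab. Hence
\begin{align}\label{eq:linear}
\|\phi(w)-D_cXw\|^2\lesssim n\delta^3,\qquad\|D_wXe-D_cXe\|^2\lesssim n\delta .
\end{align}
Let $V_\delta$ be the sum of the spaces $\col(D_cX)$ over a minimal $\delta$-net of directions $c$. It has $O(\delta^{-\nu})$ summands. By \eqref{eq:linear}, the squared distances of $\phi(w)$ and $D_wXe$ from $V_\delta$ are $\lesssim n\delta^3$ and $\lesssim n\delta$, respectively.

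\subsubsection{A high-pass filter}

Define functions on $\Sp$ by $r_w(x)=(w^Tx)_+$ and $u_{w,e}(x)=1[w^Tx>0]\,e^Tx$, and let $Tg(w)=\ip{r_w}g$. For $e\perp w$ we have $\ip{u_{w,e}}g=\partial_e(Tg)(w)$. Let $\Lap$ be the nonnegative Laplace--Beltrami operator. It has eigenvalue $\ell(\ell+\nu-1)$ on the spherical harmonics of degree $\ell$, which form a space of dimension $\asymp(1+\ell)^{\nu-1}$. We need two known results.
\begin{itemize}
\item \cite[Appendix D]{bach}. The operator $T$ multiplies harmonics of degree $\ell$ by a number $\mu_\ell$. For even $\ell$ we have $|\mu_\ell|\asymp(1+\ell)^{-(\nu+3)/2}$, and $\mu_\ell=0$ for odd $\ell\ge3$.
\item The Marcinkiewicz--Zygmund inequality \cite{mnw}, \cite[Chapter 5]{daixu}. There is $c_d>0$ such that, if a finite set $\Theta\subset\Sp$ meets every cap of radius $h$, then every polynomial $P$ of degree at most $c_d/h$ satisfies $\|P\|^2\le O(h^\nu)\sum_{\theta\in\Theta}P(\theta)^2$.
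\end{itemize}

\begin{lemma}\label{lem:filter}
There are a constant $C'\ge1$ and a positive semidefinite matrix $B\in\R^{n\times n}$, depending only on $X$, such that the following hold with $\rho=C'h$.
\begin{enumerate}
\item[(i)] $\|B\phi(w)\|\lesssim\sqrt{nh^3}$ for all $w\in\Sp$.
\item[(ii)] Let $w_1,\dots,w_k$ be $\rho$-separated, let $e_j\perp w_j$ be unit vectors, and let $U$ have columns $D_{w_j}Xe_j$. Then $c^TU^TBUc\gtrsim nh\|c\|^2$ on a subspace of $\R^k$ of codimension at most $k/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Interpolation.} Partition $\Sp$ into the Voronoi cells of a maximal set of points at mutual distance at least $h$. For a cell with center $p$, choose an orthonormal basis $t_1,\dots,t_\nu$ of $p^\perp$ and put $t_0=0$. For $l=0,\dots,\nu$, choose a sample $x_{i_l}$ of norm at least $1/\kappa$ whose direction is within $h$ of the direction of $p+Aht_l$. Here $A$ is a large constant.

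Use the basis $p,t_1,\dots,t_\nu$, and divide the last $\nu$ coordinates by $Ah$. In these coordinates $\hat x_{i_l}$ is within $O(1/A+A^2h^2)$ of $(1,t_l)$, and the points of the cell are bounded. So every $x$ in the cell can be written as $x=\sum_l\alpha_l(x)\hat x_{i_l}$ with $\alpha_l(x)=O(1)$. On this cell define
\[
(\cI z)(x)=\sum_l\alpha_l(x)\,z_{i_l}/\|x_{i_l}\|,\qquad z\in\R^n.
\]
Each sample serves $O(1)$ cells, so $\cI:\R^n\to L^2(\Sp)$ has norm $O(h^{\nu/2})$.

The map $\cI$ reproduces linear functions on each cell. Thus $\cI\phi(w)=r_w$ and $\cI D_wXe=u_{w,e}$ outside a slab of width $O(h)$ around $w^\perp$. Inside the slab, the errors are $O(h)$ and $O(1)$. Therefore
\begin{align}\label{eq:interp}
\|\cI\phi(w)-r_w\|^2=O(h^3),\qquad\|\cI D_wXe-u_{w,e}\|^2=O(h).
\end{align}

\emph{The filter.} Let $Q=\rho^2\Lap(1+\rho^2\Lap)^{-1}$, which has norm at most one, and let $B=h^{-\nu}\cI^*Q^2\cI$. The harmonic expansion of $r_w$ gives
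\[
\|Qr_w\|^2=O\Big(\sum_{\ell\ge1}\ell^{-4}\min\{1,\rho^4\ell^4\}\Big)=O(\rho^3).
\]
With \eqref{eq:interp} we obtain $\|B\phi(w)\|=O(h^{-\nu/2}\rho^{3/2})$, which is (i).

\emph{The lower bound.} Put $F_c=\sum_jc_ju_{w_j,e_j}$. We first show that
\begin{align}\label{eq:ingham}
\|QF_c\|\ge c_0\sqrt\rho\,\|c\|,
\end{align}
where $c_0>0$ depends only on $d$. Fix a smooth function $\beta$ with $\beta(t)=t$ near $0$ and $\beta(t)=0$ for $t\ge1/8$. Let
\[
\chi_j(x)=(e_j^Tx)\,\beta\big((1-w_j^Tx)/\rho^2\big),\qquad \chi(x)=\sum_jc_j\big(\chi_j(x)+\chi_j(-x)\big).
\]
These $2k$ bumps vanish outside disjoint open caps of radius $\rho/2$. The derivatives of order $l$ of $\chi_j$ are $O(\rho^{1-l})$. Hence the Sobolev norms satisfy $\|\chi\|_{H^l}=O(\rho^{1-l+\nu/2})\|c\|$ for each fixed integer $l\ge0$, and for each fixed real $l\ge0$ by interpolation.

The function $\psi=(1+\rho^2\Lap)\chi$ is even, so $\psi=Tg$ for some $g$ with
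\[
\|g\|=O(\|\psi\|_{H^{(\nu+3)/2}})=O(\rho^{-1/2})\|c\|.
\]
Near $w_j$ we have $\rho^2\chi_j=e_j^Tx-(e_j^Tx)(w_j^Tx)$. The two terms are harmonics of degrees one and two, so $\partial_{e_j}(\rho^2\Lap\chi_j)(w_j)=\nu-2(\nu+1)$. Since $TQg=Q\psi=\rho^2\Lap\chi$,
\[
\ip{QF_c}g=\ip{F_c}{Qg}=\sum_jc_j\,\partial_{e_j}(\rho^2\Lap\chi)(w_j)=-(\nu+2)\|c\|^2 .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:ingham}.

By \eqref{eq:interp} and $(*)$, we have $\|Q(\cI Uc-F_c)\|\le O(\sqrt h)\|c\|$ on a subspace of codimension at most $k/4$. The constant does not depend on $C'$. For large $C'$ we therefore have $\|Q\cI Uc\|\ge\frac12c_0\sqrt\rho\,\|c\|$ on this subspace, which gives (ii).
\end{proof}

\subsubsection{The noise event and the total mass}

Let $\delta_0=m^{-1/\nu}(\log n)^{-C_0}$ and $N=\lfloor m^{1/\nu}(\log n)^{-C_0}\rfloor$, where $C_0$ is a large constant. We may assume that $\delta_0\ge h$ and $\log^2n\le N\le c_d/h$. Put $\Pi_0=\Pi_{V_{\delta_0}}$, and let $f_0=\hat f(f^*)$ be the optimal output for noiseless labels.

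Let $\cF$ be the family consisting of the span of $f_0$ and the subspaces
\[
\col(D_wX),\qquad\col(BD_wX),\qquad\col((I-\Pi_0)D_wX),\qquad w\in\Sp .
\]
It has $O(n^{\nu})$ members, each of dimension at most $d$. Let $W$ be the space of vectors $(\|x_i\|P(\hat x_i))_{i\le n}$, where $P$ is an even polynomial of degree at most $N$. By the Marcinkiewicz--Zygmund inequality, $\dim W\asymp N^\nu$.

By $\chi^2$ tail bounds and a union bound, the following event $\cE$ has probability at least $1-2n^{-3}$:
\begin{align}\label{eq:event}
\|\Pi_V\xi\|^2\le O(j\log n)\ \text{ for all $j\ge1$ and all sums $V$ of $j$ members of }\cF,\qquad\|\Pi_W\xi\|^2\ge\tfrac12\dim W .
\end{align}
The constant here does not depend on $C_0$. On $\cE$ we have $|\ip\xi{(I-\Pi_0)\phi(w)}|\lesssim\sqrt{n\delta_0^3}$ for all $w$. Since $\sqrt{n\delta_0^3}=\lambda(\log n)^{-3C_0/2}$, the left side is at most $\lambda/2$ for large $C_0$.

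Put $b=\hat f-f^*$. Comparing the objective at $\hat f$ and at $f^*$ gives
\[
\tfrac12\|b\|^2+\lambda R(\hat f)\le\ip\xi b+\lambda R^*\le\|\Pi_0\xi\|^2+\tfrac14\|b\|^2+\tfrac\lambda2(R(\hat f)+R^*)+\lambda R^* .
\]
Thus
\begin{align}\label{eq:basic}
\tfrac14\|\hat f-f^*\|^2+\tfrac\lambda2R(\hat f)\le\|\Pi_0\xi\|^2+\tfrac32\lambda R^* .
\end{align}
Since $\|\Pi_0\xi\|^2\lesssim m$, we have $R(\hat f)\le\bar R$ on $\cE$, for a deterministic $\bar R\lesssim R^*+m/\lambda$. Now
\[
\big(R^*\sqrt{nh}\big)^{\nu/d}\lesssim(R^*)^{1-1/d}n^{1/2-1/d},\qquad\big(m\sqrt{nh}/\lambda\big)^{\nu/d}\lesssim m(m/n)^{1/(2d)} .
\]
By \eqref{eq:meps}, this means that
\begin{align}\label{eq:Rq}
\bar R\sqrt{nh}\lesssim q^{1+1/\nu}.
\end{align}

\subsubsection{Covering the displacements}

Let $1\le r\le n^2$. Call $z\in\R^n$ \emph{$r$-simple} if $\|z\|\le n^4$ and $z=z'+\sum_lz_l$, where $z'$ lies in a sum of at most $r$ members of $\cF$, each $z_l$ lies in a member of $\cF$, and $\sum_l\|z_l\|\le r$.

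\begin{lemma}\label{lem:cover}\leavevmode
\begin{enumerate}
\item[(i)] There is a set $Z_r$ with $\log|Z_r|\lesssim r$, each of whose points lies in a sum of at most $3r$ members of $\cF$, with the following property. For every $r$-simple $z$ there is $z_0\in Z_r$ such that $\|z-z_0\|^2\lesssim r$ and, on $\cE$, $|\ip\xi{z-z_0}|\lesssim r$.
\item[(ii)] Suppose that a network has total mass at most $\bar R$, and that its directions contain no $\rho$-separated set of size greater than $k$, where $k\le n$. Then its output is $r$-simple for a deterministic $r\lesssim k+q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each sum $V$ of at most $3r$ members, put into $Z_r$ a minimal $1$-net of the ball of radius $2n^4$ in $V$. Then $\log|Z_r|=O(r\log n)$.

The vector $\sum_lz_l$ is a convex combination of vectors of norm at most $r$, each in a member of $\cF$. By Maurey's sampling argument \cite{pisier}, it is within $r/\sqrt{\lceil r\rceil}\le\sqrt r$ of an average $z''$ of $\lceil r\rceil$ such vectors. By \eqref{eq:event} with $j=1$, we have $|\ip\xi{\sum_lz_l-z''}|\lesssim r$. Round $z'+z''$ to a net point $z_0$ in its subspace $V$. The rounding error has norm at most $1$, and its inner product with $\xi$ is $\lesssim\sqrt r$ in absolute value.

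(ii) A maximal $\rho$-separated set of directions, together with its negatives, gives at most $2k$ centers $c$ such that every direction $w_j$ is within $\rho$ of a center. Replace each $\phi(w_j)$ by $D_cXw_j$, and call the resulting output $z'$. The error $(D_{w_j}-D_c)Xw_j$ lies in $\col((D_{w_j}-D_c)X)$. We include these $O(n^{2\nu})$ spaces of dimension at most $d$ in $\cF$ from the outset, which changes only the constants in \eqref{eq:event} and in (i). By \eqref{eq:linear} and \eqref{eq:Rq}, the norms of the errors, weighted by the masses, sum to
\[
\lesssim\bar R\sqrt{nh^3}\lesssim hq^{1+1/\nu}\lesssim q,
\]
because $q\le n$. Finally, the output has norm $\lesssim\bar R\sqrt n$, which is at most $n^4$ by \eqref{eq:Rq}.
\end{proof}

Lemmas \ref{lem:measure} and \ref{lem:cover}(i) combine as follows. If $\Psi$ is $M$-expanding on a set $S$ of labels on which $\cE$ holds, and $\Psi(y)-y$ is $r$-simple for all $y\in S$, then
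\begin{align}\label{eq:master}
\PP(y\in S)\le M^{-1}\exp\big((\log n)^{O(1)}r\big).
\end{align}

\subsubsection{Proof of part (b)}

Let $\eta=(\log n)^{-C_1}$, $k=\lceil q/\eta^2\rceil$ and $\tau=\eta/\sqrt n$. The constant $C_1$ is chosen below, and the exponents hidden in $\lesssim$ do not depend on it in this step. Let $S$ be the set of labels for which $\cE$ holds and there are $k$ active pairs $(w_j,s_j)$ with free, $\rho$-separated directions. Select such pairs as a function of $v$, and choose free tangents $e_j$. Define
\[
y_1=y+\tau\sum_{j=1}^ks_j\phi(w_j),\qquad\Psi(y)=y_1+tB\hat f(y_1),
\]
where $t>0$ is chosen below. The first step is $1$-expanding by Lemma \ref{lem:normal}(i). At $y_1$ there is an optimal network of total mass at most $\bar R+\tau k$ in which each $w_j$ has mass at least $\tau$. We apply Lemma \ref{lem:response} with $\Gamma(f)=\frac t2f^TBf$.

\emph{Expansion.} Take $\delta=\max\{h,q^{-1/\nu}\}\lesssim q^{-1/\nu}$. Then $\dim V_\delta=O(q)\le k/4$. Impose $\Pi_{V_\delta}Uc=0$, and apply $(*)$ to $(I-\Pi_{V_\delta})U$. This gives $\|Uc\|^2\lesssim nq^{-1/\nu}\|c\|^2$ on a subspace of codimension at most $k/2$. Also, since $1\le q\le m$,
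\[
\lambda/\tau=nm^{-3/(2\nu)}/\eta\le nq^{-1/\nu}/\eta .
\]
Together with Lemma \ref{lem:filter}(ii), we obtain a subspace of dimension at least $k/4$ on which
\[
c^TGc\lesssim\eta^{-1}nq^{-1/\nu}\|c\|^2\qquad\text{and}\qquad c^TU^TBUc\gtrsim nh\|c\|^2 .
\]
So there is a deterministic $t\lesssim q^{-1/\nu}/(\eta h)$ for which $tG^{-1}U^TBU$ has at least $k/4$ eigenvalues that are at least $1$. Its other eigenvalues are nonnegative. Hence $\Psi$ is $2^{k/4}$-expanding on $S$.

\emph{Displacement.} The vector $\Psi(y)-y$ is a sum of multiples of vectors $\phi(w)$ and $B\phi(w)$. By Lemma \ref{lem:filter}(i) and \eqref{eq:Rq}, their norms sum to
\[
\lesssim\tau k\sqrt n+t(\bar R+\tau k)\sqrt{nh^3}\ \lesssim\ \eta k+q/\eta+k\sqrt h\ \le\ 3\eta k
\]
for large $n$. So the displacement is $r$-simple with $r\lesssim\eta k$, and \eqref{eq:master} gives
\[
\PP(y\in S)\le2^{-k/4}\exp\big((\log n)^{O(1)}\eta k\big).
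\]
For large $C_1$ this is at most $2^{-k/8}\le n^{-3}$. All neurons of all optimal networks are active, so (b) follows. We now regard $C_1$ as fixed, so that $k\lesssim q$.

\subsubsection{Proof of part (c)}

Let $S'$ be the set of labels outside $S$ for which $\cE$ holds and the canonical network has at least $k'$ free neurons. By Lemma \ref{lem:cover}(ii), $f_{\rm free}(y)$ is $r$-simple on $S'$ with $r\lesssim q$. Lemma \ref{lem:normal}(iii) and \eqref{eq:master} give
\[
\PP(y\in S')\le2^{-k'}\exp\big((\log n)^{O(1)}q\big).
\]
This is at most $n^{-3}$ for some $k'\lesssim q$. By Lemma \ref{lem:normal}(ii), the canonical network almost surely has minimum width.

\subsubsection{Proof of part (a)}

We work on $\cE$ and bound $\ip\xi{\hat f-f_0}$ from both sides.

By convexity, $H(y)-H(f^*)\le\ip\xi{\hat f}$. Use $f_0+g$ as a competitor in the definition of $H(y)$. Since $f^*-f_0\in\cC$, we have $|\ip{f^*-f_0}g|\le\lambda R(g)$. Hence, for every $g$,
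\begin{align}\label{eq:lower}
\ip\xi{\hat f-f_0}\ge H(y)-H(f^*)-\ip\xi{f_0}\ge\ip\xi g-\tfrac12\|g\|^2-2\lambda R(g).
\end{align}
Take $g=\Pi_W\xi$, and let $P$ be the corresponding polynomial. Write $P=T\psi$ with $\psi$ even and of degree at most $N$. Then $g=\int\phi(w)\psi(w)\,dw$. The Marcinkiewicz--Zygmund inequality gives
\[
R(g)\le\|\psi\|\le O(N^{(\nu+3)/2})\|P\|\lesssim N^{(\nu+3)/2}\|g\|/\sqrt n .
\]
By \eqref{eq:event}, $N^\nu=O(\|g\|^2)$. Thus $\lambda R(g)\lesssim(Nm^{-1/\nu})^{3/2}\|g\|^2$, with a hidden exponent that does not depend on $C_0$. For large $C_0$ we get $\lambda R(g)\le\|g\|^2/8$. Since $\ip\xi g=\|g\|^2$, inequality \eqref{eq:lower} yields
\[
\ip\xi{\hat f-f_0}\ge\|g\|^2/4\gtrsim m .
\]

Now take any optimal network, and let $k''$ be the largest size of a $\rho$-separated set of its directions. We have $k''=O(h^{-\nu})\le n$. By Lemma \ref{lem:cover}(ii), $\hat f$ is $r$-simple with $r\lesssim k''+q$. Choose $z_0\in Z_r$ for $z=\hat f$. The vector $z_0-f_0$ lies in a sum of at most $4r$ members of $\cF$, so
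\[
\ip\xi{\hat f-f_0}\lesssim r+\sqrt r\,\|z_0-f_0\|\lesssim r+\sqrt r\,\|\hat f-f_0\| .
\]
By \eqref{eq:firm}, $\|\hat f-f_0\|^2\le\ip\xi{\hat f-f_0}$. It follows that $\ip\xi{\hat f-f_0}\lesssim r$, and hence $m\lesssim k''+q$. Since $m/q$ exceeds a sufficiently large power of $\log n$, we get $k''\gtrsim m$. This proves (a).

The total failure probability in the three parts is at most $4n^{-3}\le n^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:high}}

The filter $B$ required samples in every small cap. In high dimension we replace it by the gradient of a nonquadratic convex function, which responds only near the neurons of the network.

In this subsection all constants are absolute. Since $\Lambda\ge2$, they can be absorbed into powers of $\Lambda$. We may assume that $n$ exceeds any fixed power of $\Lambda$, because otherwise the bound is trivial. Set
\[
\tau=\frac1\Lambda,\qquad\theta=\frac\tau{16},\qquad\delta=n^{-1/5},\qquad r=\frac{24\Lambda\delta}\theta,\qquad\Delta=2dr .
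\]
Thus $\delta\le\Delta\le\Lambda^{O(1)}\delta$, and $\Delta$ is small. Radii of caps are now measured by angle. We write $\bar\phi=\phi/\sqrt n$ and call $\sqrt n\,a_j$ the \emph{normalized mass} of a neuron.

\subsubsection{Test vectors}

Let $\gamma_\beta$ be the density of $N(0,\beta^2)$. For $\beta\in\{\delta,\Delta\}$ and $c\in\Sp$, define
\[
\zeta_\beta=\frac{\sqrt{2\pi}}\beta\cdot\frac{\gamma_{2\beta}-\gamma_\beta}{\gamma_1},\qquad z_c^\beta=\frac1{\sqrt n}\big(\zeta_\beta(c^Tx_i)\big)_{i\le n}.
\]
Let $x\sim N(0,I_d)$ and $w\in\Sp$. Reweighting by $(\gamma_\beta/\gamma_1)(c^Tx)$ makes $w^Tx$ a centered Gaussian of variance $1-(1-\beta^2)(c^Tw)^2$. Hence $\mathbb E[\zeta_\beta(c^Tx)(w^Tx)_+]=k_\beta(c^Tw)$, where
\[
k_\beta(t)=\frac{\sqrt{1-(1-4\beta^2)t^2}-\sqrt{1-(1-\beta^2)t^2}}\beta .
\]
This equals $3\beta t^2$ divided by the sum of the two roots. It follows that
\begin{align}\label{eq:kernel}
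0\le k_\beta\le1=k_\beta(1),\qquad k_\beta(\pm\cos\vartheta)\le3\beta/\vartheta\quad(0<\vartheta\le\pi/2).
\end{align}
For $\beta=\Delta$ and $t\ge\cos\Delta$, the first root is at least $2\Delta$ and the second is at most $\sqrt2\Delta$. Differentiation gives
\begin{align}\label{eq:slope}
k_\Delta'(t)\ge\frac t{\Delta^2}\Big(\frac{1-\Delta^2}{\sqrt2}-\frac12\Big)\ge\frac1{10\Delta^2}\qquad(t\ge\cos\Delta).
\end{align}

\begin{lemma}\label{lem:conc}
With probability $1-O(1/n)$, we have $\|X\|_{\rm op}\le2\sqrt n$ and, for $\beta\in\{\delta,\Delta\}$ and all $c,w,e\in\Sp$ with $e\perp w$,
\begin{gather*}
\ip{z_c^\beta}{\bar\phi(w)}=k_\beta(c^Tw)+O(\Lambda n^{-1/10}),\qquad
\frac{\ip{z_c^\beta}{D_wXe}}{\sqrt n}=k_\beta'(c^Tw)\,c^Te+O(\Lambda n^{-1/10}),\\
\|z_c^\beta\|=O(\delta^{-3/2}),\qquad\ip\xi{z_c^\beta}=O(\Lambda\delta^{-3/2}),\qquad\ip\xi{\bar\phi(w)}=O(\Lambda).
\end{gather*}
\end{lemma}
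\begin{proof}
The operator norm bound is standard \cite{vershynin}. Intersections of three halfspaces have VC dimension $O(d)$. By the VC law of large numbers \cite[Section 8.3]{vershynin} and the bounded differences inequality, with probability $1-1/n$ their empirical and true probabilities differ uniformly by $O(\sqrt{\Lambda/n})$.

With probability $1-1/n$ we also have $\max_i\|x_i\|\le L$ for some $L=O(\sqrt\Lambda)$. Clip $e^Tx$ to $[-L,L]$ in the function $\zeta_\beta(c^Tx)1[w^Tx>0]e^Tx$, where $e$ is any unit vector. This leaves its empirical mean unchanged and changes its expectation by $O(\beta^{-2}/n)$.

The function $\zeta_\beta$ vanishes at infinity and has total variation $O(\beta^{-2})$. Write it and the clipped linear function as integrals of indicators of halfspaces. The empirical mean then differs from the expectation by
\[
O(\beta^{-2}L\sqrt{\Lambda/n})=O(\Lambda n^{-1/10}).
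\]
For $e=w$ the expectation is $k_\beta(c^Tw)$. For $e\perp w$ it is the derivative of this function of $w$ along $e$. This gives the first line.

Similarly, $\zeta_\beta^2$ has Gaussian mean $O(\beta^{-3})$ and total variation $O(\beta^{-4})$. So $\|z_c^\beta\|^2=O(\beta^{-3}+\beta^{-4}\sqrt{\Lambda/n})=O(\delta^{-3})$.

Finally, condition on $X$. The maps $c\mapsto z_c^\beta$ and $w\mapsto\bar\phi(w)$ are $n^{O(1)}$-Lipschitz, and $\|\xi\|\le2\sqrt n$ with probability $1-1/n$. Gaussian tail bounds on a sufficiently fine net, of size $n^{O(d)}\le e^{O(\Lambda^2)}$, give the last two estimates.
\end{proof}

Fix $X$ satisfying the estimates that do not involve $\xi$. Let $S$ be the set of labels for which the remaining estimates hold, $R(\hat f)\le\Lambda/\sqrt n$, and some active pair $(w,s)$ is free. It suffices to show that $\PP(y\in S)\le\Lambda^{O(1)}n^{-1/10}$.

Select the free pair as a function of $v$. For $j\in\{1,2\}$, the map $y\mapsto y_j=y+j\tau s\bar\phi(w)$ is $1$-expanding, and $\hat f(y_j)=\hat f(y)+j\tau s\bar\phi(w)$. Since $\ip{z_w^\delta}{\bar\phi(w)}\ge1/2$, at least one $j$ satisfies
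\begin{align}\label{eq:detect}
|\ip{z_w^\delta}{\hat f(y_j)}|\ge\tau/4=4\theta .
\end{align}
Let $S_j$ be the part of $S$ where \eqref{eq:detect} holds. We bound the probability of each $S_j$. For $y\in S_j$, there is an optimal network at $y_j$ with output $\sum_l\alpha_ls_l\bar\phi(w_l)$ and $\sum_l\alpha_l\le2\Lambda$, in which $w$ has normalized mass at least $\tau$.

\subsubsection{The convex function}

Let $\omega$ be the measure of a cap of radius $\Delta$. Define
\[
A_c(f)=\max_{\angle(w',c)\le\Delta}|\ip{z_{w'}^\delta}f|+\frac\theta{16\Lambda^2}\ip{z_c^\Delta}f^2-2\theta,\qquad
\Gamma_0(f)=\frac1\omega\int_{\Sp}\big(A_c(f)\big)_+^2\,dc .
\]
These functions are convex and do not depend on $y$. Let $\Gamma$ be the convolution of $\Gamma_0$ with a smooth probability density supported in the ball of radius $1/(2n)$. It is smooth and convex.

Fix $y\in S_j$, and let $\cU$ be the ball of radius $1/n$ around $\hat f(y_j)$. Moving from $\hat f(y_j)$ to a point of $\cU$ changes each $\ip{z_c^\beta}f$ by at most $\theta/4$. By Lemma \ref{lem:conc},
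\begin{align}\label{eq:approx}
\Big|\ip{z_c^\beta}f-\sum_l\alpha_ls_lk_\beta(c^Tw_l)\Big|\le\theta/2\qquad(f\in\cU).
\end{align}
In particular $|\ip{z_c^\beta}f|\le4\Lambda$ on $\cU$, so the quadratic term of $A_c$ is at most $\theta$ there.

\subsubsection{The gradient is small}

Call $w'\in\Sp$ \emph{heavy} if the neurons within angle $r$ of $\pm w'$ have total normalized mass at least $\theta/4$. Suppose that $A_c(f)>0$ for some $f\in\cU$. Then some $w'$ within angle $\Delta$ of $c$ has $|\ip{z_{w'}^\delta}f|>\theta$. By \eqref{eq:approx}, $\sum_l\alpha_lk_\delta(w_l^Tw')\ge\theta/2$. By \eqref{eq:kernel}, the neurons farther than $r$ from $\pm w'$ contribute at most $2\Lambda\cdot3\delta/r=\theta/4$ to this sum. So $w'$ is heavy.

A maximal set of heavy points whose lines make pairwise angles greater than $2r$ has at most $8\Lambda/\theta$ elements. Thus all such $c$ lie in at most $16\Lambda/\theta$ caps of radius $\Delta+2r=(1+1/d)\Delta$. Each of these caps has measure at most $(1+1/d)^{d-1}\omega\le3\omega$. This is the step that avoids an exponential dependence on $d$.

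On $\cU$, the integrand of $\Gamma_0$ therefore vanishes outside a fixed set of measure $\Lambda^{O(1)}\omega$. Also $A_c\le4\Lambda$ there. Hence
\[
|\Gamma_0(f)-\Gamma_0(f')|\le\Lambda^{O(1)}\max_{c,\beta}|\ip{z_c^\beta}{f-f'}|\qquad(f,f'\in\cU).
\]
It follows that $|\ip{\nabla\Gamma(\hat f(y_j))}g|\le\Lambda^{O(1)}\max_{c,\beta}|\ip{z_c^\beta}g|$ for all $g$. Taking $g=\xi$, and then all unit vectors $g$, we obtain
\begin{align}\label{eq:grad}
|\ip\xi{\nabla\Gamma(\hat f(y_j))}|+\|\nabla\Gamma(\hat f(y_j))\|\le\Lambda^{O(1)}\delta^{-3/2}.
\end{align}

\subsubsection{The Hessian is large}

Let $\operatorname{avg}_c$ denote the average over the cap of radius $\Delta$ around $w$. For $c$ in this cap, \eqref{eq:detect} gives $A_c\ge\theta$ on $\cU$. We have
\[
A_c^2=(A_c-\theta)^2+2\theta A_c-\theta^2,
\]
and $(A_c-\theta)^2$ is convex on $\cU$, as the square of a nonnegative convex function. Hence
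\[
\Gamma_0(f)-\frac{\theta^2}{8\Lambda^2}\operatorname{avg}_c\ip{z_c^\Delta}f^2
\]
is convex on $\cU$. The same holds for $\Gamma$ near $\hat f(y_j)$.

Let $e$ be a free tangent of $w$, and put $u=D_wXe/\sqrt n$. The angle $\vartheta=\angle(c,w)$ has a nondecreasing density on $[0,\Delta]$, so
\[
\operatorname{avg}_c(c^Te)^2=\frac{\operatorname{avg}_c\sin^2\vartheta}{d-1}\ge\frac{\Delta^2}{4d}.
\]
By Lemma \ref{lem:conc}, $\ip{z_c^\Delta}u$ is within $1$ of $k_\Delta'(c^Tw)\,c^Te$. With \eqref{eq:slope} this gives
\begin{align}\label{eq:hess}
u^T\nabla^2\Gamma(\hat f(y_j))\,u\ge\frac{\theta^2}{4\Lambda^2}\Big(\frac1{800\,d\Delta^2}-1\Big)\ge\Lambda^{-O(1)}\delta^{-2}.
\end{align}

\subsubsection{Conclusion}

Let $t=\Lambda^{-C_2}\delta^{3/2}$ for a large constant $C_2$, and put $\Psi(y)=y_j+t\nabla\Gamma(\hat f(y_j))$. By \eqref{eq:grad}, Lemma \ref{lem:conc} and $\tau=1/\Lambda$, both $\|\Psi(y)-y\|$ and $|\ip\xi{\Psi(y)-y}|$ are $O(1)$ on $S_j$.

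Apply Lemma \ref{lem:response} to $t\Gamma$ with $k=1$, $U=\sqrt n\,u$ and mass at least $\tau/\sqrt n$. We have $\|u\|\le2$ and $\lambda/(\tau\sqrt n)\le\Lambda^2$. By \eqref{eq:hess}, the Jacobian of the second step is almost everywhere at least
\[
1+\frac{t\,u^T\nabla^2\Gamma(\hat f(y_j))\,u}{\|u\|^2+\lambda/(\tau\sqrt n)}\ge\Lambda^{-O(1)}\delta^{-1/2}=\Lambda^{-O(1)}n^{1/10}.
\]
So $\Psi$ expands $S_j$ by this factor. Lemma \ref{lem:measure} with $Z=\{0\}$ gives $\PP(y\in S_j)\le\Lambda^{O(1)}n^{-1/10}$. Summing over $j$ and adding the failure probability of Lemma \ref{lem:conc} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:lasso}}

As before, we may assume that $n$ exceeds a large power of $\Lambda$. Then $\|X\|_{\rm op}\le2\sqrt n$ with probability $1-O(1/n)$, in which case $\phi$ is $2\sqrt n$-Lipschitz and $\phi(0)=0$. The Sudakov--Fernique inequality and Gaussian concentration \cite{vershynin} give
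\[
\sup_{w\in\Sp}|\ip\xi{\phi(w)}|=O\big(\sqrt{n(d+\log n)}\big)\le\lambda/2
\]
with probability $1-O(1/n)$. The derivation of \eqref{eq:basic} then applies with $\Pi_0=0$ and $R^*=R(f^*)$. It yields $R(\hat f)\le3R(f^*)\le\Lambda/\sqrt n$.

By Theorem \ref{thm:high}, with the stated probability every optimal network consists of wedge neurons. Problem \eqref{eq:lasso} is the restriction of \eqref{eq:train} to such networks, so the two problems have the same value and the same minimizers. \qed

\end{document}
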